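# Sample Complexity of Distributionally Robust Average-Reward Reinforcement Learning for Every MDP and Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust (DR) average-reward reinforcement learning seeks policies whose long-run performance survives errors in the transition model. Under KL and $f_k$-divergence uncertainty, the guarantee of Chen, Wang and Si requires a uniformly ergodic MDP and a radius below the smallest positive transition probability $p_\wedge$. Later work weakens the first condition to weak communication. We remove both conditions. One algorithm, using no prior knowledge of the transition kernel, learns an $\varepsilon$-optimal policy and the optimal robust gain in every finite MDP, at exactly the prescribed radius.

The sample complexity involves no mixing time or bias span. It depends instead on the distances from the radius to a finite set of *critical radii*. With $S$ states and $A$ actions, it is $\widetilde\Theta(S^3Ap_\wedge^{-1}\varepsilon^{-2})$ for small radii. At a critical radius the dependence on accuracy becomes $\varepsilon^{-4}$, and this is unavoidable. We prove lower bounds that match up to logarithms just below, at, and just above critical radii. Under the original assumptions, our bound replaces $t_{\rm mix}^2$ by $\min\{t_{\rm mix},S^2\}$.

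## 1 Introduction

A policy trained in a simulator is usually deployed in a slightly different environment. Robust Markov decision processes (MDPs) model this by letting an adversary perturb each transition law within a divergence ball [3, 4]. For systems that run indefinitely, the natural objective is the worst-case long-run average reward, or *gain*. The resulting model is the DR average-reward MDP (DR-AMDP).

Chen, Wang and Si [1] proved that $\widetilde O(SA\,t_{\rm mix}^2\,p_\wedge^{-1}\varepsilon^{-2})$ simulator calls suffice for KL and $f_k$ balls. They assume uniform ergodicity and a radius of at most $p_\wedge/8$, and they name the weakly communicating and multichain cases as future work. Lu, Chen and Si [2] treated the weakly communicating case, again with a radius of order at most $p_\wedge$.

Three restrictions remain:

- Systems with several irreversible outcomes are multichain, and are not covered.
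- One rare transition anywhere in the model forces the radius to be tiny everywhere.
- The mixing time and the bias span can be exponential in $S$, even when $p_\wedge=1/2$.

This paper removes all three. A radius $\delta$ determines a number $\mu$: the largest nominal probability of an event that the adversary can make impossible. For KL, $\mu=1-e^{-\delta}$. Let $\lambda_+>0$ be the distance from $\mu$ to the nearest probability of a one-step event that exceeds $\mu$. Let $\lambda_-\ge0$ be the distance to the nearest one that does not. We show that

$$
\widetilde O\Big(\frac{S^3A}{\varepsilon^2}\,\Psi\Big),\qquad
\Psi=\Psi(p_\wedge,\lambda_+,\lambda_-):=\frac1{p_\wedge}+\frac{\mu}{\lambda_+^2}+\frac{\mu}{\lambda_-^2+p_\wedge\lambda_-+(p_\wedge\varepsilon/S)^2}
\tag{1.1}
$$

samples suffice.

There are three contributions. First, (1.1) is finite for every MDP and every radius, and it compares the learned policy with the optimal policy at that same radius. Second, each of its three terms is necessary. In particular, the $n^{-1/2}$ rate of [1] can drop to $n^{-1/4}$ when $\lambda_-=0<\mu$, even for uniformly ergodic MDPs. Third, the same algorithm improves the policy-learning bounds of [1] and [2] for these uncertainty sets under their own assumptions.

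Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the bounds. Section 5 describes the hard instances and Section 6 concludes. Full proofs are in the appendices.

## 2 Literature Review

**Table 1.** Sample complexity of policy learning under SA-rectangular KL and $f_k$ uncertainty. $H$ bounds the span of a robust optimal bias.

| MDP | Radius | Sample complexity | Origin |
|---|---|---|---|
| Uniformly ergodic | Assumption 2 of [1] | $\widetilde O(SA\,t_{\rm mix}^2p_\wedge^{-1}\varepsilon^{-2})$ | [1] |
| Weakly communicating | a condition implying $\mu<p_\wedge$ | $\widetilde O(SA\,H^2p_\wedge^{-2}\varepsilon^{-2})$ | [2] |
| Uniformly ergodic | as in [1] | $\widetilde O(SA\min\{t_{\rm mix},S^2\}p_\wedge^{-1}\varepsilon^{-2})$ | Corollary 4.3 |
| Weakly communicating | as in [2] | $\widetilde O(SA\,H^2p_\wedge^{-1}\varepsilon^{-2})$ | Corollary 4.3 |
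| Arbitrary | $\mu\le p_\wedge/2$ | $\widetilde\Theta(S^3Ap_\wedge^{-1}\varepsilon^{-2})$ | Theorem 4.4 |
| Arbitrary | arbitrary | $\widetilde O(S^3A\Psi\varepsilon^{-2})$ | Corollary 4.3 |

**Average-reward tabular RL.** Without robustness, the minimax rate is known in terms of the mixing time [5] and the bias span [6, 7]. For multichain MDPs, [6] adds a transient-time parameter. We decouple the empirical value function from the data using the absorbing MDPs of Agarwal, Kakade and Yang [8] and the *Bellman residual bracketing* of Zurek and Chen [7]. Proposition C.3 adapts their argument to robust operators.

**DR-RL and DR-AMDPs.** Recent discounted KL bounds appear in [9]. For average reward, [10, 11] assume irreducibility or related conditions, and Yang, Chen and Chi [12] obtain minimax rates for total variation balls. The work closest to ours is [2], which also covers S-rectangular and metric uncertainty sets. Grand-Clément, Petrik and Vieille [13] develop the planning theory without chain assumptions, and we use two of their results. For a single KL problem, the threshold at which the adversary can delete an event appears in Hu and Hong [14].

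**Multiplicative perturbations.** Long-run values are stable under entrywise relative perturbations of a kernel, with a constant linear in $S$ [15, 16, 17]. This has been used for learning with a known minimum probability [18], and it directly yields our general upper bound at $\delta=0$. The new question here is how far a divergence ball moves, in this relative sense, when its center and radius change.

## 3 Preliminaries

### 3.1 Markov Decision Processes

The state and action spaces $\mathbf S,\mathbf A$ have sizes $S,A$. The reward $r:\mathbf S\times\mathbf A\to[0,1]$ is known and the nominal kernel $P=(p_{s,a})$ is unknown. Let $\Pi$ be the set of stationary deterministic policies. We write $p[v]=\sum_sp(s)v(s)$ and $\mathrm{Span}(v)=\max v-\min v$. Products and inequalities of vectors are entrywise.

### 3.2 Distributionally Robust Discounted-Reward and Average-Reward MDPs

Fix $k\ge1$ and $\delta\ge0$. Put

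$$f_1(x)=x\log x-x+1,\qquad f_k(x)=\frac{x^k-kx+k-1}{k(k-1)}\quad(k>1).$$

For $q\ll p$, let $D(q\|p)=p[f_k(q/p)]$, so that $k=1$ is KL. The uncertainty set is $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$, where $\mathcal P_{s,a}=\{q\ll p_{s,a}:D(q\|p_{s,a})\le\delta\}$. Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences.

Let $\mathcal Q=\prod_{s,a}\mathcal Q_{s,a}$ be any product of compact convex sets of distributions. Define $\Gamma_{\mathcal Q_{s,a}}(v)=\min_{q\in\mathcal Q_{s,a}}q[v]$. The normalized discounted value $V^*_{\mathcal Q,\gamma}$ is the fixed point of the monotone contraction

$$\mathcal T_{\mathcal Q,\gamma}(v)(s)=\max_a\{(1-\gamma)r(s,a)+\gamma\Gamma_{\mathcal Q_{s,a}}(v)\}.$$

Fixing $a=\pi(s)$ defines $V^\pi_{\mathcal Q,\gamma}$. This is the worst-case discounted value of $\pi$, against either stationary or time-varying kernels [3, 4].

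As in [1], the robust gain is

$$g^\pi_{\mathcal Q}(s)=\inf_{\mathbf Q\in\mathcal Q^{\mathbb N}}\limsup_{T\to\infty}\frac1TE^\pi_{\mathbf Q}\Big[\sum_{t<T}r(S_t,A_t)\,\Big|\,S_0=s\Big],\qquad g^*_{\mathcal Q}=\max_{\pi\in\Pi}g^\pi_{\mathcal Q}.$$

It may depend on $s$. We write $g_Q^\pi$ for the gain under a single kernel $Q$.

**Proposition 3.1** ([13, Section 4.2]).

(a) For all $\pi\in\Pi$ and $s\in\mathbf S$, we have $\lim_{\gamma\uparrow1}V^\pi_{\mathcal Q,\gamma}(s)=\inf_{Q\in\mathcal Q}g^\pi_Q(s)=g^\pi_{\mathcal Q}(s)$.

(b) If $\mathcal Q$ is definable in the real field with exponentiation, some $\pi\in\Pi$ is *Blackwell optimal*: $V^\pi_{\mathcal Q,\gamma}=V^*_{\mathcal Q,\gamma}$ for all $\gamma$ close to $1$.

The first equality in (a) is the vanishing-discount theorem of [13], applied to the MDP whose only action at $s$ is $\pi(s)$. The second follows because the upper Abel limit of a bounded sequence is at most its upper Cesàro limit. Every set used below is definable.

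### 3.3 Critical Radii

Let $F=kf_k$, so that $F(0)=1$ and $F(1)=0$. Define

$$\mu=1-e^{-\delta}\quad(k=1),\qquad \mu=1-(1+k(k-1)\delta)^{-1/(k-1)}\quad(k>1).$$

For a distribution $p$ and a budget $\nu\ge0$, let

$$\mathcal B(p,\nu)=\Big\{\frac{pz}{p[z]}:\ z\ge0,\ p[z]>0,\ p[F(z)]\le\nu\Big\}.$$

**Lemma 3.2.** $\mathcal P_{s,a}=\mathcal B(p_{s,a},\mu)$. For $\nu\ge1$, the set $\mathcal B(p,\nu)$ consists of all $q\ll p$.

So the adversary chooses unnormalized weights $z$ whose *cost* $p[F(z)]$ is at most $\mu$. Deleting an event costs exactly its probability.

**Definition 3.3.** Let $\mathcal E=\{p_{s,a}(B):s\in\mathbf S,\ a\in\mathbf A,\ B\subseteq\mathbf S\}$. The *upper* and *lower gaps* are

$$\lambda_+=\min\{x-\mu:x\in\mathcal E,\ x>\mu\},\qquad\lambda_-=\min\{\mu-x:x\in\mathcal E,\ x\le\mu\}.$$

A radius $\delta>0$ is *critical* if $\lambda_-=0$.

The set $\mathcal E$ is finite and contains $0$ and $1$. Hence both gaps are defined, and $\lambda_+>0$ always.

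**Example 3.4.** Suppose a zero-reward state moves to an absorbing reward-one state with probability $\mu\in(0,1)$, and otherwise stays put. The adversary can delete the exit, so the robust gain from that state is $0$. With probability tending to $1/2$, the empirical exit probability exceeds $\mu$, and the empirical robust gain is then $1$. Thus the plain plug-in gain can be inconsistent at a critical radius.

## 4 DR-AMDP: Algorithm and Sample Complexity Bounds

A generative model provides $n$ independent samples from each $p_{s,a}$. Let $\widehat p_{s,a}$ be their empirical distribution. We make no assumption on $P$ or $\delta$.

For a set $\mathcal Q$ of distributions, define its *$\tau$-tilt*

$$\mathcal Q^\tau=\{qu/q[u]:\ q\in\mathcal Q,\ e^{-\tau}\le u\le e^\tau\}.$$

Tilting preserves supports, compactness and convexity. It changes each probability by a factor in $[e^{-2\tau},e^{2\tau}]$, and $(\mathcal Q^\tau)^{\tau'}=\mathcal Q^{\tau+\tau'}$. Product sets are tilted factor by factor.

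The following proposition replaces the small-radius assumption of [1]. It exchanges extra budget for a tilt, even when the ball contains distributions with different supports.

**Proposition 4.1.** For $\eta>0$, define

$$\omega(\eta)=\frac{\eta}{\lambda_+}+\frac{\eta}{\lambda_-+\sqrt{p_\wedge(\lambda_-+\eta)}}.$$

If $\omega(\eta)\le c$, then $\mathcal B(p_{s,a},\mu+\eta)\subseteq\mathcal P_{s,a}^{\,C\omega(\eta)}$ for all $(s,a)$.

The proof is in Appendix B.

### 4.1 Tilted DR-AMDP

The constant $K\ge1$ below depends only on $k$ and is fixed in Lemma C.2.

> **Algorithm 1: Tilted DR-AMDP**
>
> **Input:** sample size $n$, radius $\delta$, index $k$, failure probability $\beta\in(0,1)$.
>
> 1. Set $L=\log(8S^2A/\beta)$ and $\xi=K(\sqrt{\mu L/n}+L/n)$.
> 2. For each $(s,a)$, let $\widehat m_{s,a}$ be the smallest positive entry of $\widehat p_{s,a}$. Set
> $$\widehat\tau_{s,a}=K\sqrt{L/(n\widehat m_{s,a})},\qquad\widehat{\mathcal P}_{s,a}=\mathcal B(\widehat p_{s,a},\mu+\xi)^{\widehat\tau_{s,a}}.$$
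> 3. **Return** a Blackwell optimal policy $\widehat\pi$ for $\widehat{\mathcal P}$, and $\widehat g=g^*_{\widehat{\mathcal P}}$.

Write

$$d_n=\sqrt{\frac{L}{np_\wedge}},\qquad\tau_n=d_n+\omega(\xi).$$

**Theorem 4.2.** Consider any finite MDP, any $\delta\ge0$, and any $n\ge CL/p_\wedge$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies

$$\widehat g\ \le\ g_{\mathcal P}^{\widehat\pi}\ \le\ g^*_{\mathcal P}\ \le\ \widehat g+CS\tau_n. \tag{4.1}$$

Suppose further that the equation

$$g+v(s)=\max_a\{r(s,a)+\Gamma_{\mathcal P_{s,a}}(v)\},\qquad s\in\mathbf S, \tag{4.2}$$

has a solution with $g$ constant and $\mathrm{Span}(v)\le H$, where $H\ge1$. Then, on the same event, $S\tau_n$ in (4.1) may be replaced by $\sqrt H\,\tau_n$. If also $\mu\le1/2$, it may be replaced by $Hd_n$.

For a fixed instance and confidence level, the error is therefore $O(n^{-1/2})$ at every noncritical radius and $O(n^{-1/4})$ at every critical radius.

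**Corollary 4.3.**

(a) For every MDP and radius and every $\varepsilon\in(0,1]$, the policy error and the gain error are at most $\varepsilon$ with probability $1-\beta$ once $n\ge CS^2\Psi L/\varepsilon^2$.

(b) If $\mu\le p_\wedge/2$, then $\tau_n\le Cd_n$. Under Assumptions 1 and 2 of [1], both errors are at most

$$C\min\{S,\sqrt{t_{\rm mix}}\}\sqrt{\frac{L}{np_\wedge}}.$$

(c) Under the assumptions of [2] for SA-rectangular KL or $f_k$ sets, $n\ge CH^2L/(p_\wedge\varepsilon^2)$ suffices. If $\mu\le p_\wedge/2$, then $H^2$ may be replaced by $H$.

The main theorem of [1] has $t_{\rm mix}$ in place of the minimum in (b). Part (c) saves a factor $1/p_\wedge$ over the policy bound of [2], and a factor $H/p_\wedge$ when $\mu\le p_\wedge/2$.

### 4.2 Minimax Lower Bound

Fix $\delta$. Consider all MDPs with $S$ states, $A$ actions, $p_\wedge\ge p$, $\lambda_+\ge\ell_+$ and $\lambda_-\ge\ell_-$. Let $N^*$ be the least number of simulator calls with which some algorithm returns an $\varepsilon$-optimal $\widehat\pi\in\Pi$ with probability at least $9/10$ on each of them. The calls may be adaptive.

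**Theorem 4.4.** Let $A\ge2$, $0<p,\varepsilon\le c$, and $S\ge C\log(1/\ell_+)$. Suppose that either

(a) $0\le\mu<p$, $\ \ell_+=p-\mu$ and $\ell_-=\mu$; or

(b) $2p\le\mu\le1/4$, $\ 0<\ell_+\le p/2$ and $0\le\ell_-\le\mu$.

Then, with $\Psi=\Psi(p,\ell_+,\ell_-)$,

$$\frac{c}{\log^5(1/\ell_+)}\cdot\frac{S^3A\Psi}{\varepsilon^2}\ \le\ N^*\ \le\ C\log(SA)\cdot\frac{S^3A\Psi}{\varepsilon^2}.$$

The lower bound holds even if the nominal MDP is required to be uniformly ergodic.

In case (a) the gap conditions hold automatically. The minimax complexity over all MDPs with $p_\wedge\ge p$ is then $\widetilde\Theta\big(S^3A\,p\,(p-\mu)^{-2}\varepsilon^{-2}\big)$. In case (b) with $\ell_-=0$ and $\ell_+=p/2$, it is

$$\widetilde\Theta\Big(\frac{S^5A\,\mu}{p^2\varepsilon^4}\Big).$$

**Outline of the proof of Theorem 4.2.** Split the adversary's weights into the small ones, $B=\{z<1/2\}$, and the rest. The cost equals $p(B)$, minus a saving from not deleting $B$ completely, plus the cost of reweighting outside $B$.

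A small tilt changes the last two terms by a proportional amount. It therefore absorbs all sampling error except the error in $p(B)$. The extra budget $\xi$ pays for that error, because the relevant set $B$ is a level set of the value function.

Proposition 4.1 then exchanges $\xi$ for a further tilt. Finally, a $\tau$-tilt changes any gain by at most $S\tau$.

## 5 Hard MDP Instances

A *ladder* of length $m$ has states $1,\dots,m$, called rungs. From each rung the chain either *advances* to the next rung or *falls* to rung $1$.

Each instance has one ladder with reward $0$ and one with reward $1$. Advancing from the last rung of either ladder leads to the first rung of the other. One ladder is *passive*: every action advances with probability $1/2$. The other is *controlled*: each rung has one unknown *special* action, and all other actions are *ordinary*. Unused states move deterministically to the first controlled rung.

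**Definition 5.1.** Let $\theta\in(0,1]$.

*Family I.* The reward-zero ladder is controlled. An ordinary action advances with probability $\mu+\ell_+$. The special action advances with probability $\mu+(1+\theta)\ell_+$.

*Family II.* The reward-one ladder is controlled. An action with parameter $\lambda$ *leaks* to an extra absorbing reward-one state with probability $\mu-\lambda$. Given no leak, it advances with probability $y=4p/3$. The special action has $\lambda=\ell_-$. An ordinary action has

$$\lambda=\ell_-+C_0\big(\theta\sqrt{p\ell_-}+\theta^2p\big),$$

where $C_0$ is a large constant.

In Family I the adversary can almost delete the advance, so the amount left over is very sensitive to the nominal probability. In Family II the adversary must delete the leak, and a leftover budget $\lambda$ changes the advance probability by a relative amount of order $\sqrt{\lambda/p}$. This square root produces $\varepsilon^{-4}$. Appendix E gives the proof.

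## 6 Conclusion and Future Work

DR-AMDPs with KL or $f_k$ uncertainty can be learned at the prescribed radius without any assumption on the chain structure or on the radius. The worst-case cost is governed by $p_\wedge$ and the two gaps.

The results have limits. The lower bound concerns policy learning and covers only the ranges in Theorem 4.4. The constants depend on $k$. We do not claim that the bounds involving $H$ or $t_{\rm mix}$ are optimal, or that Step 3 can be carried out efficiently for general MDPs. Under the assumptions of [1], discounted value iteration suffices (Remark D.3). S-rectangular sets at arbitrary radii are not treated here.

## References

[1] Z. Chen, S. Wang, N. Si. Sample complexity of distributionally robust average-reward reinforcement learning. NeurIPS 2025; arXiv:2505.10007.

[2] C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.

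[3] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[4] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

[5] S. Wang, J. Blanchet, P. Glynn. Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833.

[6] M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS 2024.

[7] M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

[8] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT 2020.

[9] Y. Wang, Z. Deng, N. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.

[10] Y. Xu, W. Mondal, V. Aggarwal. Finite-sample analysis of policy evaluation for robust average reward reinforcement learning. arXiv:2502.16816.

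[11] Z. Roch et al. A finite-sample analysis of distributionally robust average-reward reinforcement learning. Preprint, 2025.

[12] Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.

[13] J. Grand-Clément, M. Petrik, N. Vieille. Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

[14] Z. Hu, L. J. Hong. Kullback–Leibler divergence constrained distributionally robust optimization. Optimization Online, 2013.

[15] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[16] E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.

[17] K. Chatterjee. Robustness of structurally equivalent concurrent parity games. arXiv:1107.2009.

[18] J. Křetínský, G. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. CONCUR 2018.

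[19] M. Broniatowski, W. Stummer. A precise bare simulation approach to the minimization of some distances. I. Foundations. *IEEE Trans. Inf. Theory*, 2023.

# Appendices

## A Notation and Basic Properties

Weights $z$ are defined on the support of the reference distribution. The function $F$ is strictly convex, with $F(1)=F'(1)=0$ and $F''(1)=k$. Hence

$$F(z)\ge c\min\{(z-1)^2,|z-1|\}. \tag{A.1}$$

Since $F(0)=1$, the condition $F(z)\le3/4$ implies $c\le z\le C$. Direct calculation also gives, for $z>0$,

$$1-F(z)=z(1-f_k'(z)),\qquad f_k'(z)\ge\log z. \tag{A.2}$$

**Proof of Lemma 3.2.** We minimize over a scale factor, a known device for power divergences [19]. Let $q\ll p$, $w=q/p$, $D=D(q\|p)$ and $x>0$.

For $k=1$, we have $p[F(xw)]=x\log x+xD-x+1$. Its minimum over $x$ is $1-e^{-D}$.

For $k>1$, put $M=p[w^k]=1+k(k-1)D$. Then $p[F(xw)]=1+(x^kM-kx)/(k-1)$. Its minimum over $x$ is $1-M^{-1/(k-1)}$.

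In both cases the minimum is attained and is less than $1$. It is at most $\mu$ exactly when $D\le\delta$. ∎

The next lemma gives two ways to lower the cost of a weight.

**Lemma A.1.** There is $c_0>0$, depending only on $k$, with the following properties.

(i) If $0\le z<1/2$ and $0\le t\le1/3$, then $1-F(e^tz)\ge e^{c_0t}(1-F(z))$.

(ii) If $z\ge1/2$, $0\le t\le1$ and $z_t=z+t(1-z)$, then

$$F(z_t)\le(1-t)F(z),\qquad|\log(z_t/z)|\le Ct\sqrt{F(z)}.$$

If $t\le1/2$, then also $|\log(z_t/z)|\le2t$.

*Proof.* (i) The case $z=0$ is trivial. On $(0,3/4]$, (A.2) gives

$$\frac{d\log(1-F(z))}{d\log z}=\frac{k|f_k'(z)|}{1+|f_k'(z)|}\ge c_0.$$

Integrate this, noting that $e^{1/3}/2<3/4$.

(ii) The first claim is convexity. We have $z_t/z=1+t(1/z-1)$, and by (A.1),

$$|1/z-1|\le\min\{1,2|z-1|\}\le C\sqrt{F(z)}.$$

For $t\le1/2$, both bounds follow from $|\log(1+x)|\le2|x|$ on $[-1/2,1/2]$. For $t>1/2$, use $|\log(z_t/z)|\le|\log z|\le C\sqrt{F(z)}$, which also follows from (A.1). ∎

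## B Stability of the Uncertainty Set

We first change the center of the ball, and then its budget.

**Lemma B.1.** Let $p,p'$ have the same support, with $|\log(p'/p)|\le d\le c$. Let $z\ge0$ and $B=\{z<1/2\}$. Then there is $z'$ with $e^{-Cd}z\le z'\le e^{Cd}z$ and

$$p'[F(z')]\le p[F(z)]+p'(B)-p(B).$$

*Proof.* On $B$, take $z'=e^{d/c_0}z$. Lemma A.1(i) gives $p'\,(1-F(z'))\ge p\,(1-F(z))$ entrywise.

Off $B$, take $z'=z+d(1-z)$. Lemma A.1(ii) gives $p'F(z')\le e^d(1-d)\,pF(z)\le pF(z)$ entrywise.

Summing over all entries proves the claim. ∎

**Proof of Proposition 4.1.** Let $p=p_{s,a}$. It suffices to consider weights $z$ of cost $\mu+E$ with $0<E\le\eta$. We lower the cost by at least $E$ while changing each weight by a factor within $e^{\pm C\omega(\eta)}$.

Let $B=\{z<1/2\}$ and write

$$\mu+E=p(B)-X+Y,\qquad X=p[(1-F(z))\mathbf 1_B]\ge0,\quad Y=p[F(z)\mathbf 1_{B^c}]\ge0.$$

*Case 1: $p(B)>\mu$.* Then $X\ge\lambda_+-\eta\ge\lambda_+/2$. Multiply $z$ on $B$ by $e^t$, where $t=2\eta/(c_0\lambda_+)\le1/3$. By Lemma A.1(i), the cost falls by at least $c_0tX\ge\eta$.

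*Case 2: $p(B)\le\mu$.* Then $Y\ge\lambda_-+E$. Apply Lemma A.1(ii) off $B$ with $t=E/Y\le1$. The cost falls by at least $tY=E$.

Off $B$ we have $F(z)\le Y/p_\wedge$. So each log-weight changes by at most

$$C\frac EY\sqrt{\frac Y{p_\wedge}}\le\frac{CE}{\sqrt{p_\wedge(\lambda_-+E)}}\le\frac{C\eta}{\sqrt{p_\wedge(\lambda_-+\eta)}}.$$

If $\lambda_-\le\sqrt{p_\wedge(\lambda_-+\eta)}$, this is at most $C\omega(\eta)$. Otherwise $t\le\eta/\lambda_-\le2\omega(\eta)\le1/2$, and the last bound in Lemma A.1(ii) limits the change to $4\omega(\eta)$. ∎

## C Properties of the Bellman Operator

An *upper level set* of $v$ is a set $\{v\ge x\}$, possibly empty.

**Lemma C.1.** The minimum of $q[v]$ over $\mathcal B(p,\nu)^\tau$ is attained at some $q\propto pzu$ such that $p[F(z)]\le\nu$, $|\log u|\le\tau$, and $\{z<1/2\}$ is an upper level set of $v$ on the support of $p$.

*Proof.* Let $G$ be the minimum and let $(z_0,u_0)$ attain it. Put $u=e^\tau$ on $\{v<G\}$ and $u=e^{-\tau}$ elsewhere. Then $\widetilde v=u\,(v-G)$ is a nondecreasing function of $v$, and

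$$p[z_0\widetilde v]\le p[z_0u_0(v-G)]=0.$$

Among all $z\ge0$ with $p[z]=p[z_0]$ and $p[z\widetilde v]\le0$, choose one of least cost. Then $(z,u)$ also attains $G$.

Suppose $v(i)\le v(j)$ and $z(i)<z(j)$. Replacing these two weights by their $p$-weighted mean preserves both constraints and strictly lowers the cost. This is impossible, so $v(i)\le v(j)$ implies $z(i)\ge z(j)$. ∎

**Lemma C.2.** There are constants $K,C_1\ge1$, depending only on $k$, with the following property. Let $n\ge CL/p_\wedge$, and define the deterministic sets

$$\overline{\mathcal P}_{s,a}=\mathcal B(p_{s,a},\mu+C_1\xi)^{C_1d_n}.$$

For any fixed $v$ and $(s,a)$, with probability at least $1-4Se^{-L}$,

$$\Gamma_{\overline{\mathcal P}_{s,a}}(v)\le\Gamma_{\widehat{\mathcal P}_{s,a}}(v)\le\Gamma_{\mathcal P_{s,a}}(v).$$

*Proof.* Drop the subscripts $s,a$. Apply Bernstein's inequality to the singletons and the nonempty upper level sets of $v$, which number at most $2S$. With the stated probability, each such set $B$ satisfies

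$$|\widehat p(B)-p(B)|\le\sqrt{2p(B)L/n}+2L/(3n).$$

This implies $p(B)\le2\widehat p(B)+4L/n$, and hence

$$|\widehat p(B)-p(B)|\le C\Big(\sqrt{\min\{p(B),\widehat p(B)\}L/n}+L/n\Big). \tag{C.1}$$

Let $m$ be the smallest positive entry of $p$, and put $d=\sqrt{L/(nm)}\le d_n\le c$. The singleton bounds give $|\widehat p/p-1|\le3d\le1/2$. So $p$ and $\widehat p$ have the same support, $|\log(\widehat p/p)|\le6d$, and $Kd/2\le\widehat\tau\le2Kd$.

*Upper inequality.* Take $z$ from Lemma C.1 for $\mathcal B(p,\mu)$, and let $B=\{z<1/2\}$. Then $p(B)\le\mu/F(1/2)$. Lemma B.1 and (C.1) give $z'$ with

$$\widehat p[F(z')]\le\mu+C(\sqrt{\mu L/n}+L/n),$$

and $pz$ is within a factor $e^{\pm Cd}$ of $\widehat pz'$. These constants do not depend on $K$. For $K$ large enough, the minimizer $pz/p[z]$ therefore belongs to $\widehat{\mathcal P}$. Fix such a $K$.

*Lower inequality.* Take $(z,u)$ from Lemma C.1 for $\widehat{\mathcal P}$, and again let $B=\{z<1/2\}$. Now $\widehat p(B)\le C(\mu+\xi)$. Apply Lemma B.1 from $\widehat p$ to $p$. With (C.1), it gives $z'$ such that

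$$p[F(z')]\le\mu+\xi+C\big(\sqrt{(\mu+\xi)L/n}+L/n\big)\le\mu+C_1\xi.$$

Moreover, $\widehat pzu$ is within a factor $e^{\pm C_1d_n}$ of $pz'$. So the empirical minimizer belongs to $\overline{\mathcal P}$. ∎

We pass from a fixed $v$ to the empirical value function by the bracketing argument of [7].

**Proposition C.3.** Fix $\gamma\in(0,1)$, let $n\ge CL/p_\wedge$, and write $\widehat V=V^*_{\widehat{\mathcal P},\gamma}$. With probability at least $1-\beta$, every $\pi\in\Pi$ that is $\gamma$-discount optimal for $\widehat{\mathcal P}$ satisfies

$$V^*_{\overline{\mathcal P},\gamma}\le\widehat V\le V^\pi_{\mathcal P,\gamma}.$$

*Proof.* Fix $(s,a)$. For $x\in\mathbb R$, let $W^x$ be the unique solution of

$$W(s)=x,\qquad W(s')=\mathcal T_{\widehat{\mathcal P},\gamma}(W)(s')\quad(s'\ne s).$$

The family $(W^x)$ is independent of the samples at $s$, and $W^{\widehat V(s)}=\widehat V$. Monotonicity and contraction give

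$$W^x\le W^{x'}\le W^x+(x'-x)\qquad\text{for }x\le x'.$$

Hence, for $\mathcal Q\in\{\overline{\mathcal P},\widehat{\mathcal P},\mathcal P\}$, the residual

$$R_{\mathcal Q}(x)=(1-\gamma)r(s,a)+\gamma\Gamma_{\mathcal Q_{s,a}}(W^x)-x$$

is continuous and decreases with slope at most $-(1-\gamma)$. Let $x_{\mathcal Q}$ be its unique zero.

Condition on the samples at all states other than $s$. Then $W^{x_{\overline{\mathcal P}}}$ and $W^{x_{\mathcal P}}$ are fixed vectors. Applying Lemma C.2 to both gives

$$R_{\widehat{\mathcal P}}(x_{\overline{\mathcal P}})\ge0\ge R_{\widehat{\mathcal P}}(x_{\mathcal P}),\qquad\text{so}\qquad x_{\overline{\mathcal P}}\le x_{\widehat{\mathcal P}}\le x_{\mathcal P}.$$

By a union bound, this holds for all $(s,a)$ except with probability $8S^2Ae^{-L}=\beta$.

For every action, the empirical Bellman equation gives $\widehat V(s)\ge x_{\widehat{\mathcal P}}\ge x_{\overline{\mathcal P}}$. Thus $R_{\overline{\mathcal P}}(\widehat V(s))\le0$, which means $\mathcal T_{\overline{\mathcal P},\gamma}(\widehat V)\le\widehat V$. Iterating proves the first inequality.

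For $a=\pi(s)$, we have $\widehat V(s)=x_{\widehat{\mathcal P}}\le x_{\mathcal P}$, so $R_{\mathcal P}(\widehat V(s))\ge0$. Iterating the Bellman operator of $\pi$ under $\mathcal P$ proves the second. ∎

## D Sample Complexity Analysis: Upper Bound

### D.1 Effect of a Tilt on the Gain

The first lemma is the classical estimate of [15, 16]. We include a short proof.

**Lemma D.1.** For every $\pi\in\Pi$ and $\tau\ge0$, we have $g^\pi_{\mathcal P^\tau}\ge g^\pi_{\mathcal P}-S\tau$.

*Proof.* Fix $\gamma$ and a Markov chain with reward $r_\pi(s)=r(s,\pi(s))$. At each step, stop with probability $1-\gamma$ and output a Bernoulli variable whose mean is the current reward. The normalized value $V$ is the probability of output $1$.

Fix a state $i$. Starting from $i$, let $\alpha_j$ be the probability of stopping with output $j$ before returning to $i$. Then $V(i)=\alpha_1/(\alpha_0+\alpha_1)$.

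Each $\alpha_j$ is an affine function of row $i$ with nonnegative coefficients. Tilting that row changes it by a factor within $e^{\pm2\tau}$. If either $\alpha_j$ is zero, $V(i)$ is unchanged. Otherwise the log-odds of $V(i)$ change by at most $4\tau$, so $V(i)$ changes by at most $\tau$.

For $s\ne i$, we have $V(s)=e_s+h_sV(i)$, where $e_s$ and $h_s\in[0,1]$ do not depend on row $i$. So every value changes by at most $\tau$. Tilt the $S$ rows one at a time, minimize over kernels, and let $\gamma\uparrow1$. ∎

We also use a standard verification fact. Suppose $g'$ is a constant and $g'+v'(s)\le r_\pi(s)+\Gamma_{\mathcal Q_{s,\pi(s)}}(v')$ for all $s$. Then

$$V^\pi_{\mathcal Q,\gamma}\ge g'-(1-\gamma)\mathrm{Span}(v'),\qquad\text{and hence}\qquad g^\pi_{\mathcal Q}\ge g'. \tag{D.1}$$

Indeed, $g'+(1-\gamma)(v'-\max v')$ is a subsolution of the discounted Bellman equation of $\pi$.

Any solution of (4.2) has $g=g^*_{\mathcal P}$. One inequality is (D.1). For the other, let the adversary play the minimizers for $v$ and telescope.

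**Lemma D.2.** Suppose (4.2) has a solution with $\mathrm{Span}(v)\le H$. Then

$$g^*_{\mathcal P^\tau}\ge g-5\alpha\sqrt H,\qquad\text{where }\alpha=e^{2\tau}-1.$$

*Proof.* We may assume $0\le v\le H$ and $0<\alpha\sqrt H\le1$. Let $\pi$ attain the maximum in (4.2).

Let $q'$ be a $\tau$-tilt of some $q\in\mathcal P_{s,\pi(s)}$. Put $\bar v=q'[v]$ and $\sigma^2=\mathrm{Var}_{q'}(v)$. Since $|q/q'-1|\le\alpha$,

$$q[v]-\bar v=q'[(q/q'-1)(v-\bar v)]\le\alpha\sigma.$$

By (4.2), it follows that $\bar v-v(s)\ge g-r_\pi(s)-\alpha\sigma$.

Let $v'=v+bv^2$ with $b=\alpha/\sqrt H$. The factor $\phi=1+b(\bar v+v(s))$ lies in $[1,1+2bH]\subseteq[1,3]$. Since $|g-r_\pi(s)|\le1$,

$$
\begin{aligned}
q'[v']-v'(s)&=(\bar v-v(s))\phi+b\sigma^2\\
&\ge g-r_\pi(s)-2bH-3\alpha\sigma+b\sigma^2\\
&\ge g-r_\pi(s)-2bH-\frac{9\alpha^2}{4b}\\
&\ge g-r_\pi(s)-5\alpha\sqrt H.
\end{aligned}
$$

Now apply (D.1). ∎

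### D.2 Proof of Theorem 4.2

**Step 1: passing to the average reward.** Take a sequence $\gamma_j\uparrow1$. By the reverse Fatou lemma, with probability at least $1-\beta$ the event of Proposition C.3 occurs for infinitely many $j$. The policy $\widehat\pi$ is discount optimal for all large $j$. Proposition 3.1(a) therefore gives

$$g^*_{\overline{\mathcal P}}\le\widehat g\le g^{\widehat\pi}_{\mathcal P}\le g^*_{\mathcal P}.$$

It remains to bound the deterministic quantity $g^*_{\mathcal P}-g^*_{\overline{\mathcal P}}$.

**Step 2: the bounds involving $\tau_n$.** These are trivial if $\tau_n\ge c$, because gains lie in $[0,1]$. Otherwise Proposition 4.1 applies, since $\omega(C_1\xi)\le C_1\omega(\xi)$. It gives $\overline{\mathcal P}\subseteq\mathcal P^{C\tau_n}$. Lemmas D.1 and D.2 yield the bounds $CS\tau_n$ and $C\sqrt H\tau_n$.

**Step 3: the bound $CHd_n$.** Let $\mu\le1/2$ and $\eta=C_1\xi$. The condition on $n$ ensures $\eta\le1/4$.

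Let $p=p_{s,a}$ and let $z$ have cost at most $\mu+\eta$. Put $z'=z+t(1-z)$ with $t=\eta/(\mu+\eta)$. By convexity, $z'$ has cost at most $\mu$. By (A.1), $p[|z-1|]\le C\sqrt{\mu+\eta}$. By Jensen's inequality, $F(p[z])\le3/4$, so $p[z]\ge c$. Hence

$$\Big\|\frac{pz}{p[z]}-\frac{pz'}{p[z']}\Big\|_1\le\frac{2p[|z-z'|]}{p[z]}\le\frac{C\eta}{\sqrt{\mu+\eta}}\le C\sqrt{L/n}.$$

A $C_1d_n$-tilt adds at most $Cd_n$ to this distance. Therefore $\Gamma_{\overline{\mathcal P}_{s,a}}(v)\ge\Gamma_{\mathcal P_{s,a}}(v)-CHd_n$, and (D.1) completes the proof. ∎

### D.3 Proof of Corollary 4.3

(a) Put $\varepsilon'=c\varepsilon/S$. We have $\tau_n\le C\varepsilon'$ whenever

$$d_n\le\varepsilon',\qquad\xi\le\varepsilon'\lambda_+,\qquad\xi\le\varepsilon'\big(\lambda_-+\sqrt{p_\wedge\lambda_-}+p_\wedge\varepsilon'\big).$$

For the second term of $\omega(\xi)$, note that either $\xi\le2\varepsilon'(\lambda_-+\sqrt{p_\wedge\lambda_-})$ or $\sqrt{\xi/p_\wedge}\le2\varepsilon'$.

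By the definition of $\xi$, these conditions hold once $n\ge CL(\Psi+1/\lambda_+)/\varepsilon'^2$. Since $\mu+\lambda_+\ge p_\wedge$, either $\lambda_+\ge p_\wedge/2$ or $\mu\ge\lambda_+$. In both cases $1/\lambda_+\le2\Psi$.

(b) If $\mu\le p_\wedge/2$, then $\lambda_-=\mu$ and $\lambda_+\ge p_\wedge/2$. So

$$\omega(\xi)\le\frac{2\xi}{p_\wedge}+\frac{\xi}{\sqrt{p_\wedge(\mu+\xi)}}\le Cd_n.$$

Assumption 2 of [1] gives $\mu\le k\delta\le p_\wedge/4$. Under both assumptions, [1, Sections 3.3 and 4] show that (4.2) has a solution. They also show that every $Q_\pi$ with $Q\in\mathcal P$ satisfies a Doeblin condition $Q_\pi^m(s,\cdot)\ge\rho\psi(\cdot)$, with $\psi$ a distribution and $m/\rho\le Ct_{\rm mix}$.

Choose $\pi$ and $Q$ attaining (4.2), so that $v=r_\pi-g+Q_\pi v$. Iterating $m$ times gives $\mathrm{Span}(v)\le m+(1-\rho)\mathrm{Span}(v)$. Thus we may take $H=Ct_{\rm mix}$.

(c) Under the assumptions of [2], equation (4.2) has a solution [2, Proposition 1], and $\mu<p_\wedge$. If $p_\wedge=1$, every ball is a singleton and the algorithm is exact. Otherwise $\mu<p_\wedge\le1/2$, and Theorem 4.2 and part (b) apply. ∎

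**Remark D.3.** Under the assumptions of [1], Step 3 of Algorithm 1 may solve the discounted problem with $\gamma=1-1/n$ instead. Proposition C.3 and the discounted form of (D.1) give $\widehat V\ge g^*_{\mathcal P}-C\sqrt{t_{\rm mix}}\,d_n-Ct_{\rm mix}/n$. Proposition C.3 and the bound $\|V^\pi_{\mathcal P,\gamma}-g^\pi_{\mathcal P}\|_\infty\le C(1-\gamma)t_{\rm mix}$ from [1, Appendix D] give $\widehat V\le g^{\widehat\pi}_{\mathcal P}+Ct_{\rm mix}/n$. Both errors therefore remain at most $C\sqrt{t_{\rm mix}}\,d_n$.

## E Sample Complexity Analysis: Lower Bound

The upper bound in Theorem 4.4 is Corollary 4.3(a). For the lower bound, we begin with a standard change-of-measure argument.

**Lemma E.1.** Consider $m$ groups of $A\ge2$ arms. In each group, one special arm has law $\nu_1$ and the others have law $\nu_0$, where $\mathrm{KL}(\nu_0\|\nu_1)\le\kappa$. An algorithm makes at most $N$ draws and names one arm per group. Suppose that, for every placement of the special arms, at least $7m/8$ of its answers are correct with probability at least $9/10$. Then $N\ge mA/(256\kappa)$.

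*Proof.* Let $M=32N/m$. At most $m/32$ groups receive more than $M$ draws. Place the special arms independently and uniformly. Averaged over groups, the probability that a group is answered correctly and receives at most $M$ draws is at least $63/80-1/32>3/4$.

Fix a group, and a placement in the other groups, for which this probability is at least $3/4$. Abort the algorithm if it tries to exceed $M$ draws in that group. Let $\mathbb P_a$ be its law when arm $a$ is special there, and $\mathbb P_0$ its law when no arm there is special.

The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\kappa M$. By Pinsker's and Jensen's inequalities,

$$\frac34\le\frac1A\sum_a\mathbb P_a(\text{answer }a)\le\frac1A+\sqrt{\frac{\kappa M}{2A}}.$$

Hence $M\ge A/(8\kappa)$. ∎

**Proof of Theorem 4.4.** We use Family I in both cases. We use Family II only in case (b) with $\ell_-\le p/4$. Throughout, $\theta\le c$, so every parameter $\lambda$ in Family II lies in $[\ell_-,p/2]$.

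**Step 1: the instances belong to the class.** In Family I, every positive transition probability is at least $\mu+\ell_+\ge p$. So $\lambda_+\ge\ell_+$ and $\lambda_-=\mu$.

In a controlled row of Family II:

- the advance has probability in $[p,4p/3]$, which is at most $\mu-2p/3$;
- the leak has probability $\mu-\lambda\ge p$;
- their union has probability at least $\mu+p/2$;
- the fall has probability at least $1/2$.

All other rows have entries in $\{0,1/2,1\}$. The constraints on $p_\wedge$ and the gaps follow.

In both families, under every policy, some state with a self-loop is reachable from every state. So the nominal MDPs are uniformly ergodic.

**Step 2: a formula for the gain.** A ladder with advance probabilities $b_1,\dots,b_m>0$ and no leak has expected crossing time

$$T=\sum_{j=1}^m\prod_{i=j}^mb_i^{-1}. \tag{E.1}$$

This follows from the recursion $T^{(j)}=(T^{(j-1)}+1)/b_j$ for the time to cross the first $j$ rungs. If $T_0$ and $T_1$ are the crossing times of the reward-zero and reward-one ladders, the renewal-reward theorem gives the gain $T_1/(T_0+T_1)$.

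By Proposition 3.1(a), it suffices to consider stationary adversaries. Start at the first rung of the reward-one ladder. On a passive rung, feasible weights satisfy $F(z)\le2\mu\le1/2$. So the advance probability there stays in $[c,1-c]$.

In Family II, suppose a controlled rung has advance probability zero. Then the chain never leaves the reward-one states, and the gain is $1$. If all advance probabilities are positive and some leak is positive, the chain is absorbed and the gain is again $1$. The adversary therefore deletes every leak.

In both families, the worst case thus minimizes each advance probability in the reward-zero ladder. It maximizes each one in the reward-one ladder, subject to having no leak. Let $b^*$ and $b$ be the resulting advance probabilities of the special and ordinary actions.

**Step 3: one rung of Family I.** Let $h(x)$ be the smallest feasible advance probability when the nominal one is $x$. Joint convexity of $D$ makes $h$ convex, and $h(\mu)=0$. Hence

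$$b^*=h(\mu+(1+\theta)\ell_+)\ge(1+\theta)h(\mu+\ell_+)=(1+\theta)b.$$

Also $b^*\le\mu+2\ell_+\le1/2$.

To bound $b$ from below, let $z_1,z_2$ be feasible weights on advancing and falling at $x=\mu+\ell_+$. From $xF(z_1)\le\mu$ we get $1-F(z_1)\ge\ell_+$. By (A.2), $1-F(z)\le2\sqrt z$ for $z\le1$, so $z_1\ge\ell_+^2/4$. Since $F(z_2)\le1/2$, we have $z_2\le C$. Thus $b\ge c\ell_+^3$.

Bounding KL by $\chi^2$, the divergence from the ordinary row to the special row is at most

$$\kappa_{\rm I}=\frac{2\theta^2\ell_+^2}{\mu+\ell_+}.$$

**Step 4: one rung of Family II.** Deleting the leak costs $\mu-\lambda$. The remaining weights are feasible exactly when

$$yF(z_1)+(1-y)F(z_2)\le\rho(\lambda):=\frac{\lambda}{1-\mu+\lambda}. \tag{E.2}$$

Take maximizing weights for $\lambda=\ell_-\le p/4$. Both satisfy $F(z_i)\le1/4$, so they lie in $[c,C]$. Since $z_1=z_2=1$ is feasible, $y\le b^*\le Cy\le1/4$.

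Multiply $z_1$ by $1+4\theta$. By Taylor's theorem and (A.1), the left side of (E.2) rises by at most

$$Cy\big(\theta\sqrt{F(z_1)}+\theta^2\big)\le C\big(\theta\sqrt{p\ell_-}+\theta^2p\big).$$

We have $\rho'\ge3/4$ on $[0,\mu]$. So for $C_0$ large, the new weights are feasible for an ordinary action. Therefore

$$b\ge\frac{(1+4\theta)b^*}{1+4\theta b^*}\ge(1+\theta)b^*.$$

The two nominal rows have the same conditional law given no leak. Their KL divergence is thus that of the leak indicators, which is at most

$$\kappa_{\rm II}=\frac{C\theta^2(p\ell_-+\theta^2p^2)}{\mu}.$$

**Step 5: balancing the ladders.** Let the controlled ladder have length $m$, and put $\Lambda=\log(1/\ell_+)$. Let $T^*$ be its worst-case crossing time when the special action is used at every rung. In both families $c\ell_+^3\le b^*\le1/2$. So $\log T^*\le Cm\Lambda$, and the term $j=1$ of (E.1) is at least $T^*/2$.

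The worst-case crossing time of a passive ladder grows at least geometrically in its length. It is at most $C$ at length one, and each added rung multiplies it by at most $C$. Hence some length at most $Cm\Lambda$ puts it in $[T^*,CT^*]$.

Use that length, and take $m=\lfloor cS/\Lambda\rfloor\ge1$, so that the instance fits in $S$ states. The policy that uses all special actions then has $T_1/T_0\in[c,C]$.

**Step 6: reduction to Lemma E.1.** Set $x=C_2\varepsilon$ and $\theta=8x/m$, where $C_2$ is a large constant. Since $\varepsilon\le c$, we have $x\le1$ and $\theta\le c$.

Suppose a policy uses ordinary actions on at least $m/8$ rungs. Every term of (E.1) moves in the unfavorable direction or stays fixed. The term $j=1$ moves by a factor of at least $(1+\theta)^{m/8}\ge1+x$. Therefore

$$T_0\ge\Big(1+\frac x2\Big)T^*\ \text{ in Family I},\qquad T_1\le\Big(\frac12+\frac1{2(1+x)}\Big)T^*\ \text{ in Family II}.$$

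In either case $T_1/T_0$ is multiplied by at most $1-x/4$. The gain falls by at least $cx$, which exceeds $\varepsilon$ for $C_2$ large.

So an $\varepsilon$-optimal policy identifies at least $7m/8$ special actions. The uncontrolled rows carry no information about them. Lemma E.1 gives, for the two families respectively,

$$N^*\ge\frac{c\,m^3A}{\varepsilon^2}\cdot\frac{\mu+\ell_+}{\ell_+^2},\qquad
N^*\ge\frac{c\,m^3A}{\varepsilon^2}\cdot\frac{\mu}{p\ell_-+(p\varepsilon/m)^2}.$$

Since $\ell_+\le p$, the first bound covers the first two terms of $\Psi$. It remains to cover the third term.

- In case (a), the third term is at most $1/p$.
- In case (b) with $\ell_->p/4$, it is at most $C\mu/\ell_+^2$.
- In case (b) with $\ell_-\le p/4$, the second bound covers it.

Substituting $m\ge cS/\Lambda$ completes the proof. ∎
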